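# The Shortest Scan for Compressive Spherical Field Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far a probe must travel to recover a sparse spherical field stably. For band-limit $n$ and sparsity $s$, the shortest scan has length $\min\{s^{2/3},(ns)^{1/3}\}$ for spherical harmonic series and $\min\{s,(ns)^{1/2}\}$ for Wigner $D$-function series. These lengths are attained by walks on the equiangular Nyquist grid. One walk serves all fields, and $\ell_1$ minimization recovers them with absolute constants in the error bound. Conversely, no substantially shorter path works, even if it leaves the grid, is chosen adaptively, and the noise is polynomially small. The lengths improve polynomially on tours through the sampling points of existing guarantees whenever $s/n$ or $n/s$ grows like a power of $n$.

## I. Introduction

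Loudspeakers and antennas are characterized by moving a probe over an enclosing sphere [2, 3]. An ideal acoustic probe records a Spherical Harmonic (SH) series. A general probe, which can also roll about its axis, records a Wigner $D$-function series on $\mathrm{SO}(3)$. These measurements are slow, and Compressive Sampling (CS) is used to shorten them when the coefficients are sparse.

Existing CS guarantees for these series count sampling points. A positioner that records while moving, however, spends its time on travel. Valdez, Yuffa, and Wakin [1] observe that scattered points can take longer to visit than a regular pattern. They therefore prove a guarantee for subsets of the equiangular grid. This leaves open how short the scan itself can be, and whether staying on the grid makes it longer. We answer both questions.

### A. Contributions and Relation to Other Work

We omit logarithmic factors in this discussion. On the sphere, Rauhut and Ward [4] showed that $sn^{1/2}$ random points suffice, and Burq, Dyatlov, Ward, and Zworski [5] lowered this to $sn^{1/3}$. On $\mathrm{SO}(3)$, Bangun, Behboodi, and Mathar [6] obtained $sn^{1/2}$. The on-grid method of [1] uses $sn$ points in the worst case. Coherence-based designs such as [7] respect the positioner but do not give comparable guarantees.

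CS along curves has been studied for magnetic resonance imaging, using traveling salesman tours [8] and blocks of measurements [9]. Without sparsity, minimal path length is the subject of mobile sampling [10] and of design curves on the sphere and $\mathrm{SO}(3)$ [11, 12]. We know of no earlier matching bounds on scan length for sparse SH or Wigner series.

Several ingredients come from earlier work:

- The grid and the periodic extension in the polar angle are those of [1]. The role of caustics in spherical CS was identified in [5].
- Lemma 4 is a Liouville–Green estimate. Closely related bounds appear in [17] and, for SHs, in [18].
- Lemma 6 adapts the method of Rudelson and Vershynin [13] and its extension in [14]. It uses Zhang's covering argument [15] and the random Fourier flattening of [16].
- Our branching scan is inspired by random Cantor measures in Fourier restriction theory [19]. The scan by parallel cuts is standard in imaging [20].

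### B. Outline of Results

Let $\nu=1$ for the sphere and $\nu=2$ for $\mathrm{SO}(3)$, and set

$$
\Lambda=\min\{s,\sqrt{ns}\},\qquad L=\Lambda^{2\nu/(\nu+2)}. \tag{1}
$$

Theorem 8 constructs a grid scan of length $L$, up to logarithms, from which $\ell_1$ minimization recovers every sparse or compressible field. Theorem 9 gives the matching lower bound.

The lower bound comes from focusing. By aligning the caustics of $s$ basis functions, one can confine a field to a ball of radius about $\Lambda^{-2/(\nu+2)}$, centered anywhere at moderate latitudes. A scan must come near a fixed fraction of these centers.

For $s\le n$, the optimal scans use short meridian segments on the sphere and full polar cuts on $\mathrm{SO}(3)$. For $s>n$, they follow random trees. Each generation has twice as many nodes as the previous one and edges about half as long, so all generations cost about the same travel. Each controls one octave of azimuthal frequency differences.

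### C. Structure of this Paper

Section II gives the measurement model and the cited results. Section III states four lemmas and proves the two theorems. Section IV compares scan lengths, and Section V concludes. The four lemmas are proved in the Appendix.

### D. Notation

Fix $A\ge1$ and let $n\ge3$. Constants $c,C>0$ may depend on $A$ and, on the sphere, on the fixed probe index $\mu$. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C(\ln n)^CY$. We put $r=\lceil C_1\ln n\rceil$ with $C_1$ sufficiently large. For a random variable, $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. For a measure $\omega$, $\|f\|_\omega^2=\int|f|^2d\omega$. The $\ell_1$ distance from $a$ to the $s$-sparse vectors is $\sigma_s(a)_1$.

## II. Background

### A. Spherical Field Measurements

The Wigner functions are $D_l^{\mu m}=e^{-i\mu\alpha}d_l^{\mu m}(\beta)e^{-im\gamma}$, with $|m|,|\mu|\le l$. We treat two settings together.

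- **Sphere ($\nu=1$).** The index $\mu$ is fixed and $\alpha=0$. Put $\theta=\gamma$ and $\xi=m$. The case $\mu=0$ gives the SHs.
- **Rotation group ($\nu=2$).** Put $\theta=(\alpha,\gamma)$ and $\xi=(\mu,m)$.

With $\psi_{l\xi}=\sqrt{2l+1}\,d_l^{\mu m}$, the field is

$$
w_a=\sum_{l\le n}\sum_\xi a_{l\xi}\phi_{l\xi},\qquad \phi_{l\xi}(\beta,\theta)=\psi_{l\xi}(\beta)e^{-i\xi\cdot\theta}.
$$

There are $N\lesssim n^{\nu+1}$ coefficients, and $1\le s\le N$.

We use the following standard facts [21]. The function $d_l^{\mu m}$ is a real trigonometric polynomial of degree at most $l$. Its modulus is even and at most $1$. It vanishes at $0$ unless $m=\mu$, and $|d_l^{\mu m}(\pi-\beta)|=|d_l^{\mu,-m}(\beta)|$. For fixed $\xi$, the $\psi_{l\xi}$ form an orthonormal basis of $L^2([0,\pi],\frac12\sin\beta\,d\beta)$. They are eigenfunctions, with eigenvalues $l(l+1)$, of

$$
\mathcal L_\xi=-\partial_\beta^2-\cot\beta\,\partial_\beta+U_\xi,\qquad U_\xi=\mu^2+\frac{(m-\mu\cos\beta)^2}{\sin^2\beta}. \tag{2}
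$$

**Definition 1 (Grid Scan).** Let $G=2n+2$, and let $Z$ be the set of multiples of $2\pi/G$ modulo $2\pi$. The Nyquist grid is $Z^{\nu+1}$, with $\beta$ running over a full period as in [1]. A grid scan is a walk that changes one angle by $\pm2\pi/G$ at each step. Its length is the total angle traveled.

This length is at least the Riemannian length of the corresponding path on the sphere or $\mathrm{SO}(3)$.

Any $M$ grid points lie on a grid scan of length

$$
\lesssim M^{\nu/(\nu+1)}. \tag{3}
$$

To see this, cut the torus into about $M$ equal cubes, order the cubes in a serpentine, and join consecutive points by shortest grid walks.

Let $\upsilon$ be the uniform probability measure on the grid. The function $|w_a|^2$ has degree less than $G$ in each angle, so its grid mean equals its torus mean. Since $\sin\beta\le1$, it follows that

$$
\|a\|_2^2\le\pi\|w_a\|_\upsilon^2. \tag{4}
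$$

**Theorem 2 (Haagerup–Schlichtkrull [22, Thm. 2.1]).** For all indices and all $\beta$,

$$
|\sin\beta|\,\psi_{l\xi}(\beta)^2\le C\sqrt{2l+1}.
$$

### B. Compressive Sampling Preliminaries

The following implication is standard; see [23].

**Lemma 3 (Sparse Recovery).** Suppose that

$$
\|a\|_2\le4\|w_a\|_\omega+\frac{\|a\|_1}{4\sqrt s}\qquad\text{for all }a\in\mathbb C^N. \tag{5}
$$

If $y=w_a+\eta$ and $\|\eta\|_\omega\le\epsilon$, then every solution of

$$
\widehat a\in\arg\min_z\|z\|_1\quad\text{subject to}\quad\|w_z-y\|_\omega\le\epsilon \tag{6}
$$

satisfies

$$
\|a-\widehat a\|_2\le\frac{\sigma_s(a)_1}{\sqrt s}+16\epsilon. \tag{7}
$$

*Proof:* Put $v=\widehat a-a$. Feasibility gives $\|w_v\|_\omega\le2\epsilon$. Minimality gives $\|v\|_1\le2\sqrt s\|v\|_2+2\sigma_s(a)_1$. Apply (5) to $v$. ∎

## III. Optimal Scans for Spherical Field Measurements

**Lemma 4 (Envelope of the Wigner $d$-function).** For $l\ge1$, put

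$$
Q=l(l+1)\sin^2\beta-m^2-\mu^2+2m\mu\cos\beta.
$$

Then $d_l^{\mu m}(\beta)^2\,|Q|^{1/2}$ is bounded by an absolute constant.

**Lemma 5 (Sums and Local Averages).**

(i) Let $\kappa(\beta)=(|\sin\beta|+1/n)^{-1}$. For every $\xi$ and $\beta$,

$$
\sum_{l\le n}\psi_{l\xi}(\beta)^4\lesssim \kappa(\beta)^2\,n\ln n.
$$

(ii) Let $\nu=1$ and $k\le G$. Partition $Z$ into $k$ arcs $I$, each with $\lfloor G/k\rfloor$ or $\lceil G/k\rceil$ points. There are positive numbers $K_I$, independent of $l,m,\mu$, such that

$$
\frac1{|I|}\sum_{\beta\in I}\psi_{l\xi}(\beta)^2\lesssim K_I,\qquad\sum_IK_I\lesssim k^{3/2}\ln n.
$$

For the next lemma, let $(p,q)$ be $(1,\infty)$ or $(4/3,4)$, let $\lambda>0$, and define

$$
\mathcal N(a)=\|w_a\|_\upsilon^2+\lambda^{-1}\|a\|_p^2.
$$

A *$k$-window* consists of all indices $(l,\xi)$ for which each coordinate of $\xi$ lies in a prescribed set of $k$ consecutive residues modulo $G$. For $k\ge G$ it contains all indices. For a signed measure $\rho$ on the grid, set

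$$
[\rho]_k=\sup\Big\{\Big|\int|w_a|^2d\rho\Big|:\ \mathcal N(a)\le1,\ a\text{ supported in a }k\text{-window}\Big\}.
$$

Write $[\rho]=[\rho]_G$. Note that $[\upsilon]\le1$.

**Lemma 6 (Sampling by Independent Pieces).** Let $\omega=\omega_1+\dots+\omega_M$, where the $\omega_i$ are independent random nonnegative measures on the grid, each taking finitely many values. Suppose that for every $i$ and every $k$-window $W$, always

$$
\big\|(\|\phi_j\|_{\omega_i})_{j\in W}\big\|_q^2\le K.
$$

Then

$$
\big\|[\omega-\mathbb E\omega]_k\big\|_{L^r}\lesssim\ln^3(nM)\sqrt{\lambda K}\,\big\|[\omega]\big\|_{L^r}^{1/2}.
$$

The same holds with the exponentials $e^{-i\xi\cdot\theta}$, $|\xi|_\infty\le n$, in place of the $\phi_j$.

**Lemma 7 (Localized Sparse Fields).** Let $C_2$ be a sufficiently large constant, and let $k$ be an integer with

$$
C_2r^2\le k\le\frac{\Lambda^{2/(\nu+2)}}{C_2r^2}.
$$

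For every $\beta_0\in[\pi/3,2\pi/3]$ and every $\theta_0$, there is an $s$-sparse $a$ with $\|a\|_2=1$ such that, for $\beta\in[0,\pi]$, we have $|w_a|\le n^{-A}$ outside the box

$$
|\beta-\beta_0|\le1/k,\qquad|\theta-\theta_0|_\infty\le10/k.
$$

*Proofs:* See the Appendix.

**Theorem 8 (Sparse Recovery from a Short Grid Scan).** There are a grid scan of length $\lessapprox L$ and a probability measure $\omega$ on its points with the following property. For every $a\in\mathbb C^N$ and every noise with $\|\eta\|_\omega\le\epsilon$, each solution of (6) satisfies (7). The random constructions below produce such a scan with probability at least $1-n^{-A}$.

*Proof:* We take either $p=1$ and $\lambda=16\pi s$, or $p=4/3$ and $\lambda=4\pi\sqrt s$. Suppose that a random measure $\omega$ of total mass at most $2$ satisfies

$$
\Delta:=\big\|[\omega-\upsilon]\big\|_{L^r}\le\tfrac1{10}\big\|[\omega]\big\|_{L^r}^{1/2}. \tag{8}
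$$

Then $\Delta\le\frac1{10}\sqrt{1+\Delta}$, so $\Delta<1/(2e)$. By Markov's inequality, $[\omega-\upsilon]\le\frac12$ except with probability $e^{-r}\le n^{-A}/2$. On this event,

$$
\|w_a\|_\upsilon^2\le2\|w_a\|_\omega^2+\lambda^{-1}\|a\|_p^2\qquad\text{for all }a. \tag{9}
$$

Combine (9) with (4) and, when $p=4/3$, with $\|a\|_{4/3}^2\le\|a\|_1\|a\|_2$. This gives

$$
\|a\|_2\le\sqrt{2\pi}\,\|w_a\|_\omega+\frac{\|a\|_1}{4\sqrt s}.
$$

Normalizing $\omega$ yields (5), and Lemma 3 applies.

Let $T=C\ln^{10}n$ with $C$ large. Each use of Lemma 6 below involves $O((Tn)^4)$ pieces.

*Case 1: the sphere with $s\le n$.* Take $p=1$, $k=\lceil s^{2/3}\rceil$, and the arcs of Lemma 5(ii). For each arc $I$, draw $M_I=\lceil TsK_I/k\rceil$ independent uniform azimuths $\gamma\in Z$. Give each segment $I\times\{\gamma\}$ the uniform measure of mass $|I|/(GM_I)$. The sum $\omega$ of these measures has mass $1$ and mean $\upsilon$.

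Each segment satisfies

$$
\|\phi_j\|_{\omega_i}^2\lesssim\frac{K_I}{kM_I}\le\frac1{Ts}.
$$

Lemma 6, with window size $G$, therefore gives (8).

The number of segments is

$$
M\lesssim k+Ts\sqrt k\ln n\lessapprox k^2.
$$

Visit one end of each segment using (3), and traverse that segment out and back. The total length is $\lesssim\sqrt M+M/k\lessapprox k\lesssim L$.

*Case 2: $\mathrm{SO}(3)$ with $s\le n$.* Take $p=1$. Draw $M=\lceil Ts\rceil$ independent uniform points $\theta_i\in Z^2$. Give each cut $Z\times\{\theta_i\}$ the uniform measure of mass $1/M$. Scanning these cuts takes length $\lesssim M\lessapprox L$.

Apply Lemma 6 to the exponentials, with $K=1/M$. The argument leading to (9) shows that, with the same probability, every vector $c$ satisfies

$$
\|c\|_2^2\le\frac2M\sum_i\Big|\sum_\xi c_\xi e^{-i\xi\cdot\theta_i}\Big|^2+\lambda^{-1}\|c\|_1^2.
$$

Insert $c_\xi(\beta)=\sum_la_{l\xi}\psi_{l\xi}(\beta)$ and integrate against $\frac12\sin\beta\,d\beta$ on $[0,\pi]$. By Minkowski's inequality, the last term contributes at most $\lambda^{-1}\|a\|_1^2$. The integral along each cut is at most $\pi$ times its grid mean, as in (4). Hence

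$$
\|a\|_2^2\le2\pi\|w_a\|_\omega^2+\lambda^{-1}\|a\|_1^2,
$$

which implies (5).

*Case 3: either space with $s>n$.* Take $p=4/3$.

**Kernels.** For $k\le G$, the Fejér probability distribution on $Z$ is

$$
F_k(t)=\frac1{Gk}\Big|\sum_{j=0}^{k-1}e^{ijt}\Big|^2.
$$

For $k\le G/2$, its Fourier multiplier is $(1-|\zeta|/k)_+$, where $|\zeta|$ is the distance from $\zeta$ to $G\mathbb Z$. Since $F_k(t)\lesssim1/(Gkt^2)$ for $0<|t|\le\pi$, its mean displacement is $\lesssim(\ln n)/k$.

All convolutions act on $\theta$. Let $F$ be a product of $\nu$ Fejér kernels of orders at most $k$, and let $P$ be the product of those orders. Expanding the squares gives

$$
\int|w_a|^2\,d(\rho*F)=\frac1P\sum_W\int|w_{a_W}|^2d\rho.
$$

Here $W$ runs over the $G^\nu$ cyclic translates of the frequency box whose side lengths are the orders, and $a_W$ is the restriction of $a$ to $W$.

Every index lies in exactly $P$ of these boxes. Distinct $\xi$ are orthogonal under $\upsilon$, and $\|a_W\|_p^2\le\|a\|_p^{2-p}\|a_W\|_p^p$. Thus $\sum_W\mathcal N(a_W)\le P\mathcal N(a)$, and consequently $[\rho*F]\le[\rho]_k$.

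Set $V_k=(2F_{2k}-F_k)^{\otimes\nu}$ for $k\le G/4$, and $V_k=\delta_0$ for larger $k$. The multiplier of $V_k$ equals $1$ on $|\zeta|_\infty\le k$, and

$$
[\rho*V_k]\le9[\rho]_{4k}. \tag{10}
$$

**Construction.** Put

$$
k_0=\lceil T\Lambda^{2/(\nu+2)}\rceil,\qquad k_j=2^jk_0,\qquad M=k_0^{\nu+1}.
$$

Let $J\ge0$ be the least index with $k_J>G/4$. Let $\bar\kappa\lesssim\ln n$ be the mean of $\kappa$ over $Z$, and set $g=(1+\kappa/\bar\kappa)/2$.

Draw $M$ independent roots. Each has a uniform azimuth and, independently, a polar angle $\beta$ with probability $g(\beta)/G$. Its weight is $1/(Mg(\beta))$.

For $j=1,\dots,J$, give every node of generation $j-1$ two children. Each child keeps its parent's polar angle and receives half its weight. Its azimuth is displaced from the parent's by an independent draw from $F_{k_{j-1}}^{\otimes\nu}$.

Let $\omega$ be the weighted measure on generation $J$. Its mass is at most $2$, and $\mathbb E\omega=\upsilon$.

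**Length.** The edges entering generation $j$ have expected total length

$$
\lesssim\frac{2^jM\ln n}{k_{j-1}}=2k_0^\nu\ln n.
$$

The edge lengths are independent and bounded, and $J\lesssim\ln n$. By Chernoff's inequality, their sum is $\lesssim k_0^\nu\ln^2n$ except with probability $n^{-A}/2$. Join the roots using (3), and traverse every tree edge twice. The scan has length $\lessapprox k_0^\nu\lessapprox L$.

**Recovery.** Since $V_{k_J}=\delta_0$,

$$
\omega-\upsilon=(\omega-\upsilon)*V_{k_0}+\sum_{j=1}^J\omega*(V_{k_j}-V_{k_{j-1}}).
$$

Let $\mathbb E_0=\mathbb E$. For $j\ge1$, let $\mathbb E_j$ average only over the displacements of generation $j$, with the roots and all other displacements held fixed.

For $j\ge1$, the measure $\mathbb E_j\omega$ is a convolution with $F_{k_{j-1}}^{\otimes\nu}$. It is therefore annihilated by $V_{k_j}-V_{k_{j-1}}$. By (10),

$$
[\omega-\upsilon]\le18\sum_{j=0}^J[\omega-\mathbb E_j\omega]_{4k_j}. \tag{11}
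$$

Under $\mathbb E_j$, the measure $\omega$ is a sum of $2^jM$ independent pieces, one for each subtree rooted in generation $j$. Such a piece lies at a single polar angle $\beta$ and has mass $1/(2^jMg(\beta))$. A $4k_j$-window contains at most $(4k_j)^\nu$ values of $\xi$. By Lemma 5(i) and $\kappa/g\le2\bar\kappa$, the hypothesis of Lemma 6 holds with

$$
\lambda K\lesssim\frac{\sqrt{ns}\;k_j^{\nu/2}\ln^{3/2}n}{2^jk_0^{\nu+1}}
=2^{j(\nu/2-1)}\,\frac{\Lambda\ln^{3/2}n}{k_0^{(\nu+2)/2}}
\le\frac{\ln^{3/2}n}{T}.
$$

The last step uses $\nu\le2$.

Apply Lemma 6 conditionally to each term of (11), and remove the conditioning by Jensen's inequality. We obtain

$$
\Delta\lesssim T^{-1/2}\ln^3(Tn)\,\ln^{7/4}n\;\big\|[\omega]\big\|_{L^r}^{1/2}.
$$

Our choice of $T$ gives (8). ∎

For the converse, a *procedure* follows a continuous path on the sphere or $\mathrm{SO}(3)$, observes $w_a+\eta$ at every point of it, and returns an estimate $\widehat a$. The path consists of finitely many legs. Each leg may depend on earlier observations and on random choices.

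**Theorem 9 (Lower Bound for Every Scan).** Suppose that a procedure always uses a path of Riemannian length at most $L'$. Suppose also that $\|\widehat a-a\|_2<1$ with probability at least $2/3$, for every $s$-sparse unit vector $a$ and every $\eta$ with $\sup|\eta|\le n^{-A}$. Then

$$
L\lessapprox1+L'.
$$

*Proof:* If no integer $k$ is admissible in Lemma 7, then $L\lessapprox1$ and we are done. Otherwise take the largest admissible $k$, so that $L\lessapprox k^\nu$. Suppose, for a contradiction, that $1+L'\le ck^\nu$ with $c$ small.

Run the procedure on identically zero data. Each box in Lemma 7 lies within distance $21/k$ of its center. The $21/k$-neighborhood of the path has volume

$$
\lesssim(1+kL')k^{-\nu-1}\le c.
$$

The admissible centers occupy half the volume of the space. By Fubini's theorem, some box is therefore missed with probability at least $9/10$.

Let $a$ be the vector that Lemma 7 provides for this box. For the signals $\pm a$, choose the noise to be $\mp w_a$ outside the box and zero inside. Whenever the zero-data run misses the box, both of these runs coincide with it.

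No estimate lies at distance less than $1$ from both $a$ and $-a$. The two success probabilities thus sum to at most $11/10$, which is less than $4/3$. ∎

**Remark 10.** Up to logarithms, leaving the grid, scanning adaptively, and replacing $\ell_1$ minimization by an arbitrary decoder save no travel in the worst case.

**Remark 11.** The sphere result extends to probes of bounded order $|\mu|\le\mu_{\max}$, including the electromagnetic case $\mu=\pm1$. With $T$ chosen for the worst $\mu$, the construction does not depend on $\mu$. A union bound then gives one scan satisfying (5) for every such $\mu$. Repeat it at $2\mu_{\max}+1$ equally spaced values of $\alpha$. Parseval's identity in $\alpha$ and Minkowski's inequality give (5) for the full vector of Wigner coefficients.

## IV. Examples and Comparisons

The table gives the length that (3) yields for each earlier guarantee, with logarithms omitted.

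| Method | On the grid | Sphere | $\mathrm{SO}(3)$ |
|---|---|---|---|
| Full Nyquist scan | yes | $n$ | $n^2$ |
| Tour of the points of [1] | yes | $(ns)^{1/2}$ | $(ns)^{2/3}$ |
| Tour of the points of [5], [6] | no | $s^{1/2}n^{1/6}$ | $s^{2/3}n^{1/3}$ |
| **Optimal, $s\le n$** | yes | $s^{2/3}$ | $s$ |
| **Optimal, $s\ge n$** | yes | $(ns)^{1/3}$ | $(ns)^{1/2}$ |

On the sphere, the gain over [5] is $\max\{n/s,s/n\}^{1/6}$. On $\mathrm{SO}(3)$, the gain over [6] is $(n/s)^{1/3}$ for $s\le n$ and $(s/n)^{1/6}$ for $s\ge n$.

For example, at $s=n^{5/3}$ on the sphere, none of the earlier bounds improves on the Nyquist length $n$, while the optimum is $n^{8/9}$. In both settings, a polynomial saving over the Nyquist scan is possible whenever $s\le N^{1-\delta}$ for a fixed $\delta>0$.

## V. Conclusion

The travel needed for stable recovery of sparse spherical fields is given by (1), up to logarithms, and it is attained on the standard grid by a convex program.

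The result is asymptotic. We have not optimized the logarithmic factors or tested the scans numerically. The model also charges only for distance, and the optimal scans turn often. Finding the minimal scan time under a bound on acceleration remains open.

## Appendix: Proofs of Lemmas 4–7

### 1. Proof of Lemma 4

Put $x=\cos\beta=\tanh y$, $u=d_l^{\mu m}$, and $b=l(l+1)$. Primes denote derivatives in $y$. The eigenvalue equation for (2) becomes $u''+Qu=0$, where

$$
Q=Q_0-b(x-x_0)^2,\qquad x_0=\frac{m\mu}b,\qquad Q_0=\frac{(b-m^2)(b-\mu^2)}b\ge\frac12.
$$

At $x=\pm1$ we have $Q=-(m\mp\mu)^2\le0$. Hence the roots $x_-<x_+$ of $Q$ lie in $[-1,1]$.

**Energy.** Let $E=u'^2+Qu^2$. It vanishes at $x=\pm1$ and satisfies $E'=Q'u^2$. Thus $E\ge0$, it decreases for $x>x_0$, and

$$
E(x_0)=b\int_{-1}^1|x-x_0|\,u^2dx.
$$

Multiply the identity $\frac12(u^2)''=u'^2-Qu^2$ by $S=1-x^2$ and integrate in $y$. Since $S''\le4S$, we get $\int Qu^2dx\ge-2\int u^2dx$. Therefore

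$$
b\int(x-x_0)^2u^2dx\le5Q_0\int u^2dx.
$$

Cauchy–Schwarz and $\int u^2dx=2/(2l+1)$ now give $E(x_0)\le\sqrt{5Q_0}$. By reflection, it suffices to treat $x\ge x_0$.

**The region $Q>0$.** For $|t|\le1$,

$$
(\ln|t-x|)''=-S\,\frac{(x-t)^2+1-t^2}{(x-t)^2}\le0.
$$

So $\ln Q$ is concave in $y$, and $h=-Q'Q^{-3/2}$ increases from $0$ to $\infty$ as $x$ goes from $x_0$ to $x_+$. Let $y_1$ be the point where $h=1$, and put $Q_1=Q(y_1)$.

Set $R=E/\sqrt Q-\frac12huu'$. Direct differentiation gives $R'=-\frac12h'uu'$. Since $|uu'|\le E/(2\sqrt Q)$, up to $y_1$ we have

$$
R\ge\frac{3E}{4\sqrt Q},\qquad R'\le\frac{h'R}3.
$$

Thus $R\le\sqrt5\,e^{1/3}$ and $E\lesssim\sqrt Q$. This proves the claim up to $y_1$.

Beyond $y_1$, put $\tau=\sqrt{Q_1}(y-y_1)$. While $Q\ge0$, we have $u'^2\le E\lesssim\sqrt{Q_1}$, and hence

$$
|u|\lesssim Q_1^{-1/4}(1+\tau). \tag{12}
$$

Concavity gives $Q\le Q_1e^{-\tau}$. So $u^2\sqrt Q\lesssim(1+\tau)^2e^{-\tau/2}\lesssim1$.

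**The region $Q<0$.** Suppose $x_+=\tanh y_+<1$, and let $y\ge y_+$. Here $u^2$ is convex and bounded, so it is nonincreasing. So is $u'^2$, because $(u'^2)'=|Q|(u^2)'$. Since $E\ge0$,

$$
|Q|u^2\le u'^2\le E(y_+)\lesssim\sqrt{Q_1}.
$$

This proves the claim when $|Q|\ge Q_1$. When $|Q|\le Q_1\le16$, use $|u|\le1$.

In the remaining case, $Q_1>16$ and $|Q|\le Q_1$. We have

$$
\sqrt{Q_1}=-(\ln Q)'(y_1)\le\coth(y_+-y_1)+\tanh y_1\le2+\frac1{y_+-y_1}.
$$

Thus $\tau\le2$ at $y_+$. By (12), $u^2\le u(y_+)^2\lesssim Q_1^{-1/2}\le|Q|^{-1/2}$. ∎

### 2. Proof of Lemma 5

Write $\psi=\psi_{l\xi}$.

(i) If $|\sin\beta|\le1/n$, use $\psi^2\le2n+1$. Otherwise write

$$
Q=(l-z)(l+z+1)\sin^2\beta,
$$

where $z\ge0$ does not depend on $l$. Use Lemma 4 when $l\ge1$ and $|l-z|\ge1$, and Theorem 2 for the other degrees. In all cases

$$
\psi^4\lesssim\frac n{(1+|l-z|)\sin^2\beta}.
$$

Summing over $l$ proves (i).

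(ii) Let $\delta_I=\min_{\beta\in I}|\sin2\beta|$. Set $K_I=k\ln n$ if $\delta_I<1/k$, and $K_I=\sqrt k/\delta_I$ otherwise. Only $O(1)$ arcs are of the first kind. Among the others, the $j$th arc from the nearest multiple of $\pi/2$ has $\delta_I\gtrsim j/k$. This gives the bound on $\sum_IK_I$.

By evenness we may take $\beta\in[0,\pi]$. Write $x_\pm=\cos\beta_\pm$, and note that $|x_++x_-|\le2|\mu|/l$. If $|\cos\beta|\ge2|\mu|/l$, one root is at distance at least $|\cos\beta|/2$ from $\cos\beta$. Lemma 4 then gives

$$
\psi^2\lesssim|\cos\beta|^{-1/2}\sum_\pm|\cos\beta-\cos\beta_\pm|^{-1/2}. \tag{13}
$$

Put $l_0=4(|\mu|+1)$. We first show that $\int_0^\pi\psi^2d\beta\lesssim\ln n$. This is clear for $l<l_0$. For larger $l$, normalization handles the region $|\cos\beta|\le\frac12$. Elsewhere, (13) and $|\cos\beta-\cos\beta'|\gtrsim|\beta-\beta'|^2$ give

$$
\psi^2\lesssim\min\Big\{n,\sum_\pm|\beta-\beta_\pm|^{-1}\Big\},
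$$

whose integral is $\lesssim\ln n$. The grid mean of $\psi^2$ equals its continuous mean. Its average over any arc is therefore $\lesssim k\ln n$.

Now let $\delta_I\ge1/k$. If $l<l_0k$, Theorem 2 gives $\psi^2\lesssim\sqrt k/\delta_I$ on $I$. Otherwise (13) holds throughout $I$. Combine it with $|\cos\beta-\cos\beta'|\gtrsim|\beta-\beta'|\sin\beta$ and with Theorem 2 to obtain

$$
\psi^2\lesssim\delta_I^{-1}\sum_\pm\big(n^{-1}+|\beta-\beta_\pm|\big)^{-1/2}.
$$

The average over $I$ is $\lesssim\delta_I^{-1}\sqrt{n/|I|}\lesssim\sqrt k/\delta_I$. ∎

### 3. Proof of Lemma 6

We use symmetrization, Dudley's entropy bound, and concentration for Rademacher suprema in their standard forms [24]. Write $\ell=\ln(nM)$.

By symmetrization, it suffices to bound $[\sum_i\varepsilon_i\omega_i]_k$, where the $\varepsilon_i$ are independent signs. Fix the $\omega_i$ and a window $W$. Define

$$
\mathcal K=\{a\in\mathbb C^W:\mathcal N(a)\le1\},\qquad\|a\|_*=\max_i\|w_a\|_{\omega_i}.
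$$

Hölder's inequality gives $\|a\|_*\le\sqrt{\lambda K}$ on $\mathcal K$.

**Reduction to scalar functionals.** Put $X_ia=(\sqrt{\omega_i(x)}\,w_a(x))_x$, where $x$ ranges over the grid. Let $H$ be a Fourier matrix of matching size with unimodular entries, its columns multiplied by random signs. Then $\|Hz\|_\infty\ge\|z\|_2$ for every $z$. By Hoeffding's inequality and a union bound, the signs can be fixed so that

$$
\|HX_ie_j\|_\infty\lesssim\sqrt\ell\,\|\phi_j\|_{\omega_i}\qquad\text{for all }i,j.
$$

Let $\bar q=4$ if $q=4$, and $\bar q=2+\ln N$ if $q=\infty$. Let $\mathcal V$ consist of the conjugated rows of the matrices $HX_i$, multiplied by $\pm\sqrt2$ and $\pm i\sqrt2$. Then $\ln|\mathcal V|\lesssim\ell$, and

$$
\|a\|_*\le\max_{v\in\mathcal V}\operatorname{Re}\langle v,a\rangle,\qquad\max_{v\in\mathcal V}\|v\|_{\bar q}\le B:=C\sqrt{K\ell}.
$$

**Covering.** The function $\Phi(z)=\frac12\|z\|_{\bar q}^2$ satisfies the standard smoothness inequality

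$$
\Phi(z+v)\le\Phi(z)+\operatorname{Re}\langle v,\nabla\Phi(z)\rangle+\tfrac{\bar q}2\|v\|_{\bar q}^2.
$$

Given $a\in\mathcal K$ and $\delta>0$, start from $z=0$. As long as some $v\in\mathcal V$ has $\operatorname{Re}\langle v,a-\nabla\Phi(z)\rangle>\delta$, add $\delta v/(\bar qB^2)$ to $z$.

Each step lowers $\Phi(z)-\operatorname{Re}\langle z,a\rangle$ by at least $\delta^2/(2\bar qB^2)$. This quantity starts at $0$. It is never below $-\lambda/2$, because the norm of $a$ dual to $\ell_{\bar q}$ is at most $\|a\|_p\le\sqrt\lambda$.

The iteration therefore stops within $\bar q\lambda B^2/\delta^2$ steps, and then $\|a-\nabla\Phi(z)\|_*\le\delta$. Counting the possible sequences of steps bounds the covering number:

$$
\ln\operatorname{Cov}(\mathcal K,\|\cdot\|_*,\delta)\lesssim\frac{\lambda K\ell^3}{\delta^2}.
$$

**Chaining.** The process $Y_a=\sum_i\varepsilon_i\|w_a\|_{\omega_i}^2$ has subgaussian increments with parameter at most $2[\omega]^{1/2}\|a-a'\|_*$. Also,

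$$
|Y_a-Y_{a'}|\le2\sqrt{M[\omega]}\,\|a-a'\|_*.
$$

Dudley's bound, stopped at $\delta=\sqrt{\lambda K/M}$, gives

$$
\mathbb E_\varepsilon\sup_{a\in\mathcal K}|Y_a|\lesssim\ell^{5/2}\sqrt{\lambda K[\omega]}.
$$

This supremum has subgaussian deviations with parameter $\lesssim\sqrt{\lambda K[\omega]}$. Taking the maximum over at most $G^\nu$ windows, and then the $L^r$ norm in the signs, adds at most $C\sqrt{\ell\lambda K[\omega]}$.

Finally, take the $L^r$ norm in the $\omega_i$ and use Jensen's inequality. The argument used only the number of functions and the hypothesis on $K$, so it also covers the exponentials. ∎

### 4. Proof of Lemma 7

Put $n'=\min\{n,k^{(\nu+2)/2}\}$, so that $n'\le k^2$. We have $\Lambda^{2/(\nu+2)}\lesssim n$ and $k\ge C_2r^2$. Hence $rk/n'$ is as small as we wish when $C_2$ is large.

**Azimuthal factor.** On the sphere, let $\xi_0=\lfloor n'/4\rfloor$. On $\mathrm{SO}(3)$, let $\xi_0=(\mu_0,\lfloor\mu_0\cos\beta_0\rfloor)$ with $\mu_0=\lfloor n'/4\rfloor$. Define

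$$
f(\theta)=e^{-i\xi_0\cdot\theta}\prod_{t=1}^\nu\Big(\frac1k\sum_{j=0}^{k-1}e^{-ij(\theta_t-\theta_{0,t})}\Big)^r=\sum_\xi c_\xi e^{-i\xi\cdot\theta}.
$$

The sum has at most $(rk)^\nu$ terms, all with $|\xi-\xi_0|_\infty\le rk$. Moreover $\sum|c_\xi|=|f(\theta_0)|=1$. When $|\theta-\theta_0|_\infty\ge10/k$, we have $|f|\le(\pi/10)^r\le e^{-r}$.

Fix one of these $\xi$ and put $E_\xi=U_\xi(\beta_0)$. For large $C_2$,

$$
n'^2/20\le E_\xi\le n'^2/10.
$$

On the complex disc $|\beta-\beta_0|\le2/k$ we also have

$$
|U_\xi(\beta)-E_\xi|\lesssim r^2k^2. \tag{14}
$$

For $\nu=1$, the left side is $\lesssim n'^2/k\le k^2$. For $\nu=2$, the bound follows from $|m-\mu\cos\beta|\lesssim rk+n'/k\lesssim rk$.

**Polar factor.** Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$ and

$$
|\chi^{(j)}|\le(C_0r)^j\qquad(j\le2r),
$$

where $C_0\ge4$ is absolute. This is the usual cutoff obtained by repeated convolution [25, Sec. 1.4]. Set $h(\beta)=\chi(k(\beta-\beta_0))$.

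In the variable $\tau=k(\beta-\beta_0)$,

$$
k^{-2}(\mathcal L_\xi-E_\xi)=-\partial_\tau^2+b_1(\tau)\partial_\tau+b_0(\tau).
$$

The coefficients are analytic on $|\tau|\le2$, with $|b_1|\lesssim1$ and, by (14), $|b_0|\lesssim r^2$.

For $j\le2r$, consider the norms $\max_{i\le j}(C_0r)^{-i}\|u^{(i)}\|_\infty$ on $[-1,1]$. Differentiation costs a factor $C_0r$ and lowers $j$ by one. By the Cauchy estimates and Leibniz's rule, multiplication by either coefficient costs at most its supremum on the disc times $\sum_{i\ge0}(2/C_0)^i\le2$. Iterating $r$ times gives

$$
\|(\mathcal L_\xi-E_\xi)^rh\|_\infty\le B^r,\qquad B=Cr^2k^2.
$$

Integration by parts now yields

$$
|\langle h,\psi_{l\xi}\rangle|\le\Big(\frac B{|l(l+1)-E_\xi|}\Big)^r. \tag{15}
$$

**Truncation.** Expand $h$ in the basis $(\psi_{l\xi})_l$. Let $h_\xi$ retain the degrees with $|l(l+1)-E_\xi|\le eB$. For large $C_2$ we have $eB\le n'^2/40$. The retained degrees then lie in $[cn',n']$, and their number is $\lesssim1+B/n'\lesssim r^2k^2/n'$.

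By (15), a discarded coefficient is at most $e^{-r}$ if $l\le n$, and at most $e^{-r}(n/l)^{2r}$ if $l>n$. Since $|\psi_{l\xi}|\le\sqrt{2l+1}$, we get $\|h-h_\xi\|_\infty\lesssim n^{3/2}e^{-r}$.

Define $a$ by

$$
w_a=\sum_\xi c_\xi h_\xi(\beta)e^{-i\xi\cdot\theta}.
$$

Then $\|w_a-hf\|_\infty\lesssim n^{3/2}e^{-r}$. The number of nonzero coefficients is at most

$$
C\frac{(rk)^{\nu+2}}{n'}=C\max\Big\{\frac{(rk)^{\nu+2}}n,\ (r^2k)^{(\nu+2)/2}\Big\}\le\max\Big\{\frac{\Lambda^2}n,\Lambda\Big\}\le s.
$$

Finally, $\frac12\le|w_a(\beta_0,\theta_0)|\lesssim n^2\|a\|_2$. After normalizing $a$, the field outside the box is therefore $\lesssim n^{7/2}e^{-r}$. This is at most $n^{-A}$ when $C_1$ is large. ∎
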